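\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathfrak m}
\newcommand{\s}{\mathfrak s}
\newcommand{\Ba}{\mathsf B}
\newcommand{\M}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{-\!\!\!\!\!\!\int}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\begin{center}{\LARGE\bf Semi-discrete costs and a Brunn--Minkowski\\[4pt] characterization of RCD spaces}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider an essentially non-branching metric measure space which is rectifiable by almost isometric Euclidean charts, and in which almost every midpoint is a non-degenerate minimum of the sum of squared distances. We prove that the Brunn--Minkowski inequality $BM(K,N)$, $1<N<\infty$, implies the condition $RCD(K,N)$ on such a space. No smoothness and no a priori curvature-dimension condition are assumed. The three assumptions are also necessary, so together with $BM(K,N)$ they characterize $RCD(K,N)$ spaces. In dimension at most two the assumption on midpoints can be dropped. The proof uses semi-discrete costs and a second order differentiability theorem which requires no curvature bound.
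\end{abstract}

\section{Introduction}
The Brunn--Minkowski inequality dates from the end of the 19th century. In 1997 McCann [\ref{Mc}] derived it from the convexity of an entropy along optimal mass transport, and this argument was carried over to Riemannian manifolds in [\ref{CMS}]. Sturm [\ref{St}] and Lott and Villani [\ref{LV}] then took the convexity as a definition. Their condition $CD(K,N)$ says that a metric measure space has Ricci curvature at least $K$ and dimension at most $N$. Its Riemannian version $RCD(K,N)$ asks, in addition, that the Sobolev space $W^{1,2}$ be a Hilbert space.

Every $CD(K,N)$ space satisfies a Brunn--Minkowski inequality, $BM(K,N)$. The converse is expected on essentially non-branching spaces, and it would free the notion of a Ricci bound from optimal transport. Magnabosco, Portinale and Rossi [\ref{MPR1}] proved it on smooth weighted manifolds, using the Riemann tensor, and posed the general problem. The obstacle is a circularity. To find sets which test the inequality sharply one needs a second order calculus, and on singular spaces such a calculus is normally {\it deduced} from a curvature bound.

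We construct the calculus without this bound. We then connect it to the Brunn--Minkowski inequality through the semi-discrete costs of Wolansky [\ref{W}], which were introduced for numerical purposes.

\subsection{From volumes of intermediate sets to Ricci bounds}
Let $(X,d,\m)$ be a metric measure space. For $A,B\subset X$ let $[A,B]_t$ be the set of points $\gamma_t$, where $\gamma:[0,1]\to X$ runs over the minimizing geodesics from $A$ to $B$. For $K=0$ the Brunn--Minkowski inequality reads
$$\m([A,B]_t)^{1/N}\geq(1-t)\,\m(A)^{1/N}+t\,\m(B)^{1/N}.$$
The general form is (\ref{BM}) below. We consider the following conditions.

\begin{assumption}\label{ass}\noindent
\begin{description}
\item{a)} $X$ is essentially non-branching.
\item{b)} For some integer $n\geq1$, $\m\ll{\cal H}^n$ and, for each $\eps>0$, almost all of $X$ is covered by countably many Borel sets which are $(1+\eps)$-bi-Lipschitz to subsets of the Euclidean space $\R^n$.
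\item{c)} For $\m\times\m$-a.e.\ pair $(x,y)$, each midpoint $w$ of $x,y$ is non-degenerate:
$$\liminf_{z\to w}\frac{d^2(x,z)+d^2(z,y)-\frac12d^2(x,y)}{d^2(z,w)}>0 .$$
\end{description}
\end{assumption}
These conditions do not involve $K$ or $N$, require no uniform constants, and depend on $\m$ only through its null sets. Our main result (Theorems \ref{main} and \ref{char}) is that, for $K\in\R$ and $1<N<\infty$,
$$RCD(K,N)\quad\Longleftrightarrow\quad BM(K,N)\ \text{ and Assumption \ref{ass}}.$$
If $n\leq2$ then (c) can be omitted. For $n\geq3$ we do not know whether it can. We do not settle the problem of [\ref{MPR1}] for general essentially non-branching spaces.

\subsection{Semi-discrete costs: from almost all pairs to all pairs}
Let $c:=d^2/2$ and, for $t\in(0,1)$, let $c^{(1)}:=c/t$ and $c^{(2)}:=c/(1-t)$. In a geodesic space
\be\label{interpol} c(x,y)=\min_{z\in X}\ c^{(1)}(x,z)+c^{(2)}(z,y),\ee
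and the minimizers are the $t$-intermediate points of $x,y$. Assumption (c) says that this minimum is non-degenerate for $t=1/2$. In [\ref{W}] the minimum is restricted to a set $Z_m$ of $m$ centers:
\be\label{sd} c^{Z_m}(x,y):=\min_{z\in Z_m}\ c^{(1)}(x,z)+c^{(2)}(z,y)\ \geq\ c(x,y).\ee
The optimal transport for this cost is given by prices $p_z$ and two partitions. A point $x$ belongs to $A_z$ if $z$ minimizes $c^{(1)}(x,z)+p_z$, and $y$ belongs to $B_z$ if $z$ minimizes $c^{(2)}(z,y)-p_z$.

Our starting point is that the prices cancel when these two conditions are added. In $\R^n$ this shows that $[A_z,B_z]_t$ lies in the Voronoi cell of $z$. So a condition on $x$ alone and a condition on $y$ alone locate the intermediate point of {\it every} pair in $A_z\times B_z$.

This is the kind of control which the Brunn--Minkowski inequality requires. On a singular space an expansion of $c$ holds only for most pairs, and a set containing most pairs need not contain any large product $A\times B$. Passing through finitely many centers replaces the exceptional pairs by exceptional points $x$ and exceptional points $y$, which can be deleted. The opposite signs of the prices return at the end of the proof, where two inequalities are added and the Laplacian of the price drops out.

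\subsection{Structure of the paper}
In section \ref{secchart} we construct coordinates with bounded Laplacian and estimate sets of contact points. In section \ref{secexp} we prove that Lipschitz functions whose Laplacian is bounded above have second order expansions almost everywhere (Theorem \ref{alex}).

In section \ref{secmid} we linearize the intermediate points by means of (\ref{sd}), and deduce from $BM(K,N)$ an inequality for almost every pair of points. An optimal plan is concentrated on a null set of pairs, so a further argument is needed. It is given in section \ref{secprice}, which ends with Theorem \ref{main}.

In section \ref{secnd} we verify Assumption \ref{ass}-(c) on $RCD$ spaces and in dimension two. Earlier work is discussed in section \ref{compare}.

\subsection{Notations and standing assumptions}
\begin{enumerate}
\item $(X,d)$ is complete, separable and not a point. The Borel measure $\m$ has full support and is finite on bounded sets. $\Ba_r(x)$ is an open ball, a barred integral is an average, and $|U|$ is the Lebesgue measure of $U$. Products carry the maximum metric and the product measure.
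\item $K\in\R$ and $1<N<\infty$. Let $\s=\s_N$ solve $\s''+(K/N)\s=0$, $\s(0)=0$, $\s'(0)=1$. Put $\sigma_N^{(t)}(\theta):=\s_N(t\theta)/\s_N(\theta)$, with the value $t$ at $\theta=0$ and $\infty$ if $K\theta^2\geq N\pi^2$. Put $\tau_N^{(t)}:=t^{1/N}(\sigma_{N-1}^{(t)})^{1-1/N}$, so that $\tau_N^{(t)}\geq\sigma_N^{(t)}$.
\item $BM(K,N)$ means that for all non-empty Borel sets $A,B$, all $t\in(0,1)$ and $N'\geq N$,
\be\label{BM}\m([A,B]_t)^{1/N'}\geq\tau_{N'}^{(1-t)}(\Theta)\,\m(A)^{1/N'}+\tau_{N'}^{(t)}(\Theta)\,\m(B)^{1/N'},\ee
with outer measure on the left. Here $\Theta$ is the infimum of $d$ on $A\times B$ if $K\geq0$, and the supremum if $K<0$.
\item $X$ is essentially non-branching if every optimal geodesic plan between absolutely continuous measures is concentrated on a set of geodesics no two of which share an initial segment.
\item {\it In sections \ref{secchart}--\ref{secprice} we assume $BM(K,N)$ and Assumption \ref{ass}-(a,b).} Part (c) is assumed only where stated.
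\end{enumerate}
Under the assumptions of item 5 the following facts are known.
\begin{description}
\item{(F1)} [\ref{MPR2}, \ref{CM1}, \ref{vR}]. $X$ is proper and geodesic, and has the measure contraction property $MCP(K,N)$. In particular $\s(d(x,y))>0$ for $x\neq y$. The doubling and Poincar\'e inequalities hold on balls of bounded radius. For each $y$, a.e.\ $x$ is joined to $y$ by a unique geodesic $t\mapsto\gamma_t(x,y)$. If $\mu_0\ll\m$ and $\mu_1$ are compactly supported probability measures, their optimal geodesic plan is unique and induced by a map, and $\mu_t\ll\m$ for $t<1$.
\item{(F2)} [\ref{Ki}, \ref{Ch}]. Lipschitz functions on $X$ are differentiable a.e.\ with respect to (Lipschitz extensions of) the maps in Assumption \ref{ass}-(b). In these coordinates the distance from a.e.\ point is, to first order, a Euclidean norm. The minimal upper gradient is the dual norm of the differential. So $W^{1,2}(X)$ is a Hilbert space, with a linear distributional Laplacian $\Delta$. If $\Delta F$ is locally bounded above then it is a Radon measure, and we write $\Delta^aF$ for the density of its absolutely continuous part.
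\item{(F3)} [\ref{BB}, \ref{StD}]. The De Giorgi--Nash--Moser estimates hold for small $r$. There is $\omega>1$ such that, if $F\geq0$ is continuous and $\Delta F\leq\lambda$ on $\Ba_{2r}$, with $\lambda\geq0$, then
\be\label{harnack}\Big(\av_{\Ba_r}F^\omega\,d\m\Big)^{1/\omega}\leq C\big(\inf_{\Ba_r}F+\lambda r^2\big).\ee
If $|\Delta F|\leq\lambda$ on $\Ba_{2r}$ then $F$ is continuous there, and
\be\label{osc}\mathop{\rm osc}_{\Ba_r}F\leq Cr\Big(\av_{\Ba_{2r}}|\nabla F|^2d\m\Big)^{1/2}+C\lambda r^2.\ee
The heat kernel $k_s=k_s(e,\cdot)$ has mass one and, for $s\leq1$,
\be\label{gauss}k_s+s|\Delta k_s|\leq C\,\m(\Ba_{\sqrt s}(e))^{-1}\exp\big(-d^2(e,\cdot)/Cs\big).\ee
\item{(F4)} [\ref{CM2}, \ref{CMi}]. For each $y$, almost all of $X$ is a disjoint union of open geodesic segments issuing from $y$. The measure $\m$ disintegrates along them with positive, locally Lipschitz densities $h(r)$, where $r$ is the distance to $y$. The Laplacian of $c(\cdot,y)$ is bounded above, uniformly on bounded sets of pairs, and
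\be\label{polar}\Delta^ac(\cdot,y)=1+rh'(r)/h(r).\ee
In particular $x\mapsto\gamma_t(x,y)$ is injective outside a null set, and its Jacobian with respect to $\m$ is $(1-t)h((1-t)r)/h(r)>0$. Preimages of null sets under this map are null.
\end{description}

\section{Charts and contact points}\label{secchart}
\begin{defi}\label{defchart}
A {\em chart} is a compact set $E\subset X$, together with a bounded continuous map $\xi\in W^{1,2}(X;\R^n)$ with bounded Laplacian and constants $C$ and $r_0>{\rm diam}\,E$, such that for all $e\in E$:
\begin{description}
\item{i)} $C^{-1}d(x,e)\leq|\xi(x)-\xi(e)|\leq Cd(x,e)$ and $C^{-1}r^n\leq\m(\Ba_r(e))\leq Cr^n$, whenever $d(x,e),r\leq r_0$.
\item{ii)} The average of $|v\cdot\xi-s|$ on $\Ba_r(e)$ is at least $r|v|/C$, for all $v\in\R^n$, $s\in\R$ and $r\leq r_0$.
\item{iii)} The matrix $\Gamma:=(\nabla\xi_i\cdot\nabla\xi_j)$ is continuous and positive definite on $E$. As $x\to e$, $d^2(x,e)=(1+o(1))\,\Gamma(e)^{-1}\bar x\cdot\bar x$, where $\bar x:=\xi(x)-\xi(e)$.
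\item{iv)} For a continuous $\vartheta>0$ on $E$, $\xi$ maps $\vartheta^{-1}\m|_E$ to the Lebesgue measure on $\xi(E)$. As $r\to0$, the image of $r^{-n}\m|_{\Ba_{r_0}(e)}$ under $x\mapsto\bar x/r$ converges vaguely to $\vartheta(e)$ times the Lebesgue measure.
\end{description}
\end{defi}
A compact subset of $E$ is a chart with the same constants. We keep the notation $\bar x$ for coordinates centered at the point under discussion.

\begin{lemma}\label{charts}
Almost all of $X$ is covered by countably many disjoint charts.
\end{lemma}
\begin{proof}
Let $\zeta:U\to\R^n$ be one of the maps of Assumption \ref{ass}-(b), with $U$ bounded, extended to a Lipschitz map of compact support. Since $\m\ll{\cal H}^n$, the measure $\zeta_\#(\m|_U)$ is absolutely continuous. By (F2) and the Lebesgue density theorem, the limits in (iii, iv) hold for $\zeta$ at a.e.\ $e\in U$. They imply (i, ii), with constants depending on $e$.

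Let $\xi^s:=s^{-1}\int_0^se^{s'\Delta}\zeta\,ds'$. This map is bounded, has bounded Laplacian, and tends to $\zeta$ in $W^{1,2}$ as $s\to0$. By (\ref{osc}) its pointwise Lipschitz constant is finite a.e. By Stepanov's argument it is differentiable with respect to $\zeta$ a.e.\ on $U$, and by locality the differential is given by its Sobolev gradient. Along a sequence $s\to0$ these differentials tend to the identity a.e.\ on $U$. So at a.e.\ $e\in U$ one of them is invertible, and the properties at $e$ pass from $\zeta$ to that $\xi^s$. We conclude by a countable decomposition according to the constants, and Lusin's theorem.
\end{proof}

We fix such a family. Below, $Y$ stands for $X$ or $X\times X$, and $k$ for $n$ or $2n$ respectively. A chart of $X\times X$ is a product of two charts of $X$. It satisfies (i, ii, iv) with $k$ in place of $n$.

\begin{remark}\label{poly}
Let $P$ be a polynomial of degree at most two with $P(0)=0$. Suppose that $P(\bar x)\geq-o(r^2)$ on $\Ba_r(e)$, outside a subset whose relative measure tends to zero. Then (iv) implies that $P$ is a non-negative quadratic form. This holds on any finite product of charts.
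\end{remark}

\begin{defi}
A function on $Y$ is {\em admissible} if it is locally Lipschitz and its Laplacian in each variable is bounded above, uniformly on bounded sets.
\end{defi}
By (F4), $c$ is admissible on $X\times X$. Note that (\ref{harnack}) extends to functions on $X\times X$ whose Laplacian in each variable is at most $\lambda$: apply it in one variable and then in the other.

\begin{lemma}\label{contact}
Let $F$ be admissible, $(E,\xi)$ a chart of $Y$, $e\in E$, $R\leq r_0$ and $\kappa\geq0$. Let ${\cal Q}\subset\R^k$ be compact. Suppose that for each $q\in{\cal Q}$ every minimizer $x$ of
\be\label{Fq}F+\tfrac\kappa2|\xi-\xi(e)|^2-q\cdot\xi\quad\text{on }\ \overline{\Ba_R(e)}\ee
lies in $\Ba_{R/10}(e)$, and that its {\em slope} $p:=q-\kappa(\xi(x)-\xi(e))$ satisfies $|p|\leq p_0$. Let $D$ be the set of these minimizers which lie in $E$. Then each $x\in D$ corresponds to a single $q(x)\in{\cal Q}$, the map $x\mapsto q(x)$ is Lipschitz, and
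\be\label{cover}|q(D)|\leq C(1+\kappa)^k\m(D),\qquad|{\cal Q}\setminus q(D)|\leq C(1+\kappa)^k\m(\Ba_R(e)\setminus E).\ee
The constant depends only on the space, the chart, $p_0$ and the upper bound for the Laplacians of $F$.
\end{lemma}
\begin{proof}
Minimality of $x$ means that
\be\label{touch}F\geq F(x)+p\cdot(\xi-\xi(x))-\tfrac\kappa2|\xi-\xi(x)|^2\quad\text{on }\Ba_R(e).\ee
Let $x,x'$ be minimizers for $q,q'$. Suppose both lie in $\Ba_\rho(e')$, where $e'\in E$ and $\Ba_{2\rho}(e')\subset\Ba_R(e)$. By (\ref{touch}) and (i), the function
$$W:=F-F(x)-p\cdot(\xi-\xi(x))+C\kappa\rho^2$$
is non-negative on $\Ba_{2\rho}(e')$. Its Laplacians are bounded above and $W(x)=C\kappa\rho^2$. By (\ref{harnack}) its average on $\Ba_\rho(e')$ is at most $C(1+\kappa)\rho^2$. The same holds for the function $W'$ attached to $x'$. Now $W-W'$ is affine in $\xi$, with linear part $p'-p$. So (ii) gives $|p-p'|\leq C(1+\kappa)\rho$, and hence
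\be\label{lip}|q-q'|\leq C(1+\kappa)\rho.\ee
Taking $e'=x\in D$ we see that $q(x)$ is well defined and $C(1+\kappa)$-Lipschitz. With (i, iv) this gives the first inequality in (\ref{cover}).

For a minimizer $x\notin E$ let $\rho(x):=d(x,E)<R/10$. By the Vitali lemma there are such points $x_j$, with $\rho_j:=\rho(x_j)$, for which the balls $\Ba_{\rho_j/2}(x_j)$ are disjoint and their fivefold enlargements cover all minimizers outside $E$. The $j$th enlargement lies in $\Ba_{4\rho_j}(e_j)$, where $e_j\in E$ is nearest to $x_j$, and $\Ba_{8\rho_j}(e_j)\subset\Ba_R(e)$. By (\ref{lip}),
$$|{\cal Q}\setminus q(D)|\leq C(1+\kappa)^k\sum_j\rho_j^k.$$
By (i) and doubling, $\rho_j^k\leq C\m(\Ba_{\rho_j/2}(x_j))$. These disjoint balls lie in $\Ba_R(e)\setminus E$, which proves the second inequality.
\end{proof}
We call a point satisfying (\ref{touch}) a {\it contact point} of slope $p$ and opening $\kappa$.

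\section{Second order expansions}\label{secexp}
\begin{theorem}\label{alex}
Let $F$ be admissible on $Y$ and let $(E,\xi)$ be a chart. For a.e.\ $e\in E$ there is a unique polynomial $P$ of degree at most two, with $P(0)=F(e)$, such that:
\begin{description}
\item{i)} $F(x)\geq P(\bar x)-o(d^2(x,e))$ for {\em all} $x\to e$.
\item{ii)} $F(x)=P(\bar x)+o(d^2(x,e))$ on a set of density one at $e$. If $Y=X\times X$, the two slices of this set through $e$ have density one as well.
\item{iii)} The average of $|F(x)-P(\bar x)|$ on $\Ba_r(e)$ is $o(r^2)$.
\item{iv)} If $Y=X$, then $\Delta^aF(e)=\tr(\Gamma(e)D^2P)+DP(0)\cdot\Delta\xi(e)$.
\end{description}
\end{theorem}
\begin{proof}
Let $D_j$ be the closed set of points $e\in E$ for which there is $p_e$, $|p_e|\leq j$, with
$$F\geq F(e)+p_e\cdot(\xi-\xi(e))-j|\xi-\xi(e)|^2\quad\text{on }\Ba_{1/j}(e).$$
We first show that $\bigcup D_j$ has full measure in $E$. Let $e$ be a density point of $E$. Near $e$ we have $|F(x)-F(e)|\leq\ell|\bar x|$ for some $\ell$. Take for ${\cal Q}$ the closed unit ball, and $\kappa=\Lambda/R$. Comparing with the value at $e$, a minimizer of (\ref{Fq}) satisfies $\kappa|\bar x|\leq2(\ell+1)$. So its slope is bounded by $2\ell+3$, and it lies in $\Ba_{R/10}(e)$ if the constant $\Lambda$ is large. For small $R$, Lemma \ref{contact} gives
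$$R^k\leq C\,\m\Big(\Ba_R(e)\cap\bigcup D_j\Big)+o(R^k).$$
Thus $\bigcup D_j$ has positive lower density at a.e.\ point of $E$, and our claim follows from the Lebesgue density theorem.

Let $D\subset D_j$ be closed, of diameter less than $1/(2j)$, and put
$$\Phi(v):=\sup_{e\in D}\ F(e)+p_e\cdot(v-\xi(e))-j|v-\xi(e)|^2,\qquad v\in\R^k.$$
Then $\Phi$ is semiconvex, $F\geq\Phi\circ\xi$ near $D$, and $F=\Phi\circ\xi$ on $D$. By Alexandrov's theorem in $\R^k$, $\Phi$ has a second order Taylor polynomial $P$ at $\xi(e)$ for a.e.\ $e\in D$. This gives (i). It also gives (ii), since a.e.\ point of $D$ is a density point of $D$ and, by Fubini, of its slices. Uniqueness follows from Remark \ref{poly}.

The function $F-F(e)-DP(0)\cdot\bar x+Cr^2$ is non-negative on $\Ba_{2r}(e)$. By (\ref{harnack}), the $L^\omega$ average of $W:=F-P(\bar x)$ on $\Ba_r(e)$ is $O(r^2)$. Since $\omega>1$, (ii) and H\"older's inequality give (iii).

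For (iv), let $\lambda$ be the left side minus the right side. By the chain rule,
$$\Delta W=\Delta F-\big[\tr(\Gamma D^2P)+DP(\bar x)\cdot\Delta\xi\big]\m.$$
We may assume that $e$ is a Lebesgue point of $\Gamma$, of $\Delta\xi$ and of the measure $\Delta F$. Then $|\Delta W-\lambda\m|(\Ba_r(e))=o(r^n)$. Let $\chi$ be a Lipschitz cutoff equal to one near $e$. With $k_s=k_s(e,\cdot)$,
$$\int\chi k_s\,d\Delta W=\int\chi W\Delta k_s\,d\m+\int\nabla\chi\cdot(W\nabla k_s-k_s\nabla W)\,d\m.$$
Let $s\to0$ and use (\ref{gauss}) on dyadic annuli. The left side tends to $\lambda$. The first term on the right tends to zero by (iii). The second tends to zero because $k_s$ and $\Delta k_s$ are exponentially small near the support of $\nabla\chi$, hence so is $\nabla k_s$ in $L^2$ by the Caccioppoli inequality. So $\lambda=0$.
\end{proof}

\begin{cor}\label{local}
If $F$ is admissible on $X$, then $\Delta^aF=0$ a.e.\ on $\{F=0\}$.
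\end{cor}
\begin{proof}
At density points of this set $P=0$, by Remark \ref{poly}.
\end{proof}

\begin{remark}
The proof of Theorem \ref{alex} does not use (\ref{BM}) itself. It is valid on any proper geodesic space with the doubling and Poincar\'e inequalities of (F1) which satisfies Assumption \ref{ass}-(b).
\end{remark}

\section{Intermediate points}\label{secmid}
Let $\M(x,y)$ be the $n\times n$ matrix of mixed second derivatives in the expansion of $c$ at $(x,y)$. It is defined for a.e.\ pair.

Fix $t\in(0,1)$. By (F1, F4) and Fubini, a.e.\ pair $(x_0,y_0)$ is joined by a unique geodesic and, with $w_0:=\gamma_t(x_0,y_0)$, Theorem \ref{alex} applies to $c$ at each of $(x_0,w_0)$, $(w_0,y_0)$ and $(x_0,y_0)$. Let $P_1(\bar x,\bar z)$, $P_2(\bar z,\bar y)$ and $P_3(\bar x,\bar y)$ be the polynomials of $c^{(1)}$, $c^{(2)}$ and $c$ at these three pairs.

By (\ref{interpol}) and Remark \ref{poly}, $P_1+P_2-P_3$ is a non-negative quadratic form. In particular
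\be\label{form}P_1+P_2=P_1(\bar x,0)+P_2(0,\bar y)+\tfrac12Q\bar z\cdot\bar z+\bar z\cdot(M_1\bar x+M_2\bar y),\ee
where $Q\geq0$, $M_1=\M(x_0,w_0)^T/t$ and $M_2=\M(w_0,y_0)/(1-t)$. If $Qv=0$, then $(\bar x,\bar z,\bar y)=(0,v,0)$ is in the kernel of that form, so $M_1^Tv=0$. Therefore
\be\label{MQ}M_1\ \text{invertible}\quad\Longrightarrow\quad Q>0.\ee
Let $\Omega_t$ be the set of pairs as above for which $Q>0$. On $\Omega_t$ put $L_i:=-Q^{-1}M_i$ and $P_*:=\min_{\bar z}(P_1+P_2)$. Then
\be\label{square}P_1+P_2=P_*(\bar x,\bar y)+\tfrac12Qv\cdot v,\qquad v:=\bar z-L_1\bar x-L_2\bar y.\ee

\begin{lemma}\label{hub}
Let $(x_0,y_0)\in\Omega_t$ and $\eps>0$. For all small $r$ there are Borel sets $A\subset\Ba_r(x_0)$ and $B\subset\Ba_r(y_0)$, each missing at most $\eps r^n$ of the measure of its ball, with the following property. For {\em every} $x\in A$, $y\in B$ and every $t$-intermediate point $w$ of $x,y$, we have $w\in\Ba_{r_0}(w_0)$ and
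$$|\bar w-L_1\bar x-L_2\bar y|\leq\eps r,\qquad|c(x,y)-P_*(\bar x,\bar y)|\leq\eps r^2.$$
\end{lemma}
\begin{proof}
Fix $\delta>0$. The points $L_1\bar x+L_2\bar y$ lie in a ball of radius $Cr$. Cover it by $m=m(\delta)$ balls of radius $\delta r$. By Definition \ref{defchart}-(iv), each has a preimage near $w_0$ of measure at least $(\delta r)^n/C$. By Theorem \ref{alex}-(iii) and Chebyshev's inequality, we can choose in each preimage a center $z$ such that
$$\av_{\Ba_r(x_0)}|c^{(1)}(x,z)-P_1(\bar x,\bar z)|\,d\m(x)+\av_{\Ba_r(y_0)}|c^{(2)}(z,y)-P_2(\bar z,\bar y)|\,d\m(y)=o(r^2).$$
Let $Z_m$ be the set of these centers. Let $A$ consist of the points $x$ at which the first integrand is at most $\delta^2r^2$ for all $z\in Z_m$, and define $B$ likewise. Since $m$ does not depend on $r$, the deleted sets have measure $o(r^n)$. By (\ref{sd}) and (\ref{square}), on the whole of $A\times B$,
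\be\label{upper}c(x,y)\leq c^{Z_m}(x,y)\leq P_*(\bar x,\bar y)+C\delta^2r^2.\ee

The space is proper and the geodesic from $x_0$ to $y_0$ is unique, so the intermediate points $w$ tend to $w_0$ uniformly as $r\to0$. Let $v:=\bar w-L_1\bar x-L_2\bar y$. Theorem \ref{alex}-(i) has no exceptional points, so
\be\label{lower}c(x,y)=c^{(1)}(x,w)+c^{(2)}(w,y)\geq P_*(\bar x,\bar y)+\tfrac12Qv\cdot v-o(r^2+|v|^2).\ee
Since $Q>0$, both claims follow from (\ref{upper}, \ref{lower}) if $\delta$ is small.
\end{proof}

On $\Omega_t$ define
$$\alpha_t:=|\det L_1|\,\frac{\vartheta(w_0)}{\vartheta(x_0)},\qquad\beta_t:=|\det L_2|\,\frac{\vartheta(w_0)}{\vartheta(y_0)}.$$

\begin{lemma}\label{jac}
Almost everywhere on $\Omega_t$, the numbers $\alpha_t$ and $\beta_t$ are the Jacobians, with respect to $\m$, of $x\mapsto\gamma_t(x,y)$ and $y\mapsto\gamma_t(x,y)$. Moreover $L_1$, $L_2$ and $\M$ are invertible a.e.\ on $\Omega_t$.
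\end{lemma}
\begin{proof}
By Lemma \ref{hub} the map $\gamma_t$, read in charts, is approximately differentiable on $\Omega_t$, with differential $(L_1,L_2)$. So almost all of $\Omega_t$ is a countable union of sets on which it is Lipschitz ([\ref{Fed}], 3.1.8). The partial maps are essentially injective by (F4). Fubini and the area formula now identify their Jacobians with $\alpha_t$ and $\beta_t$. These are positive by (F4), so $L_i$ and $M_i$ are invertible.

Lemma \ref{hub} and Remark \ref{poly} also give $P_3=P_*$. By (\ref{form}), $\M=-M_1^TQ^{-1}M_2$, which is invertible.
\end{proof}

\begin{cor}\label{equiv}
Assumption \ref{ass}-(c) holds if and only if $\M$ is invertible a.e. In that case every $\Omega_t$ has full measure.
\end{cor}
\begin{proof}
By Theorem \ref{alex}-(i, ii), applied on the slices $x=x_0$ and $y=y_0$, (c) is equivalent to $\Omega_{1/2}$ having full measure. This implies that $\M$ is invertible a.e., by Lemma \ref{jac}. Conversely, if $\M$ is invertible a.e.\ then so is $M_1$, by (F4), and each $\Omega_t$ has full measure by (\ref{MQ}).
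\end{proof}

We now apply the Brunn--Minkowski inequality. Under (c), put
\be\label{defb}b(x,y):=\liminf_{j\to\infty}j^n\beta_{1/j}(x,y),\qquad H(a,\theta):=\frac{N\theta}{\s(\theta)}\big(a^{1/N}-\s'(\theta)\big).\ee
The function $H$ is continuous, with $H(a,0):=N(a^{1/N}-1)$.

\begin{proposition}\label{pointwise}
Under Assumption \ref{ass}-(c), for a.e.\ pair $(x,y)$ and every $a>0$,
\be\label{key}n\,\big(a\,b(x,y)\big)^{1/n}\geq\Delta_x^ac(x,y)+H(a,d(x,y)).\ee
\end{proposition}
\begin{proof}
Fix $t=1/j$ and a pair $(x_0,y_0)\in\Omega_t$ as in Lemma \ref{jac}. Let $\theta:=d(x_0,y_0)$, $s_1:=\alpha_t^{1/n}$ and $s_2:=(a\beta_t)^{1/n}$. For a small fixed $\delta$, the ellipsoids
$$\{x\in\Ba_{r_0}(x_0);\ |L_1\bar x|\leq s_1\delta r\},\qquad\{y\in\Ba_{r_0}(y_0);\ |L_2\bar y|\leq s_2\delta r\}$$
lie in $\Ba_r(x_0)$ and $\Ba_r(y_0)$. Let $V$ be $\vartheta(w_0)$ times the volume of a Euclidean ball of radius $\delta r$. By Definition \ref{defchart}-(iv), the measures of the ellipsoids are asymptotic to $V$ and $aV$.

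Intersect them with the sets $A,B$ of Lemma \ref{hub}. All intermediate points of the resulting sets satisfy $|\bar w|\leq(s_1+s_2)\delta r+\eps r$. Apply (\ref{BM}) with $N'=N$, use $\tau\geq\sigma$, and divide by $V^{1/N}$. Letting $r\to0$ and then $\eps\to0$, we get
\be\label{finite}\Big(\alpha_t^{1/n}+(a\beta_t)^{1/n}\Big)^{n/N}\geq\sigma_N^{(1-t)}(\theta)+\sigma_N^{(t)}(\theta)\,a^{1/N}.\ee
The right side is $1+tH(a,\theta)/N+o(t)$. By Lemma \ref{jac} and (F4), $\alpha_t=1-t\Delta_x^ac+o(t)$ for a.e.\ pair, as $t=1/j\to0$. If $b<\infty$, then along a subsequence realizing (\ref{defb}) the left side is
$$1+\frac tN\Big(n(ab)^{1/n}-\Delta_x^ac\Big)+o(t).$$
This gives (\ref{key}). If $b=\infty$ there is nothing to prove.
\end{proof}

\section{Prices and displacement convexity}\label{secprice}
In this section Assumption \ref{ass}-(c) is in force. Let $\pi(x,y)\in\R^n$ be the differential of $c(\cdot,y)$ at $x$ in the chart of $x$. It exists for a.e.\ pair.

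\begin{lemma}\label{momentum}
For a.e.\ $x$ and every Borel function $\phi\geq0$ on $\R^n$,
$$\int b(x,y)\,\phi(\pi(x,y))\,d\m(y)\leq\vartheta(x)\det\Gamma(x)\int_{\R^n}\phi(p)\,dp.$$
\end{lemma}
\begin{proof}
Let $\theta:=d(x,y)$, and let $v$ be a limit point of $t^{-1}(\xi(\gamma_t(x,y))-\xi(x))$ as $t\to0$. Then $\Gamma^{-1}v\cdot v=\theta^2$ and $\pi\cdot v=-\theta^2$. Also $\Gamma\pi\cdot\pi\leq\theta^2$, since $d(\cdot,y)$ is 1-Lipschitz. Equality in the Cauchy--Schwarz inequality forces $v=-\Gamma\pi$.

Let $U\subset\R^n$ be Borel. Let $B$ be a compact set of points $y$ on which $\pi(x,\cdot)$ is continuous with values in $U$, and the above convergence is uniform along $t=1/j$. By Fatou's lemma, Lemma \ref{jac} and Definition \ref{defchart}-(iv),
$$\int_Bb(x,y)\,d\m(y)\leq\liminf_{j\to\infty}j^n\,\m(\gamma_{1/j}(x,B))\leq\vartheta(x)\det\Gamma(x)\,|U|.$$
By the theorems of Egorov and Lusin, such sets exhaust $\{y;\ \pi(x,y)\in U\}$ up to a null set. This proves the claim for indicator functions, hence for all $\phi$.
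\end{proof}

Think of $u$ as a price, and let each $y$ choose a point minimizing $u+c(\cdot,y)$. We now bound the measure of those $y$ which choose a given set. The inequality (\ref{key}) is not available at the chosen pairs, so we use it at nearby pairs, by counting approximate critical points.

\begin{proposition}\label{abp}
Let $u$ be admissible on $X$, let $A$ be a compact subset of a chart, $B$ a Borel set, $a>0$ and $\lambda\in\R$. Suppose that $\Delta^au\leq\lambda$ a.e.\ on $A$. Suppose that for a.e.\ $y\in B$ the function $u+c(\cdot,y)$ attains its minimum at a density point $x_y$ of $A$, and that $\lambda<H(a,d(x_y,y))$. Then $\m(B)\leq a\,\m(A)$.
\end{proposition}
\begin{proof}
Let $\phi_r$ be the centered Gaussian density of covariance $r^2I$ on $\R^n$, and let $Du$ be the differential of $u$ in the chart. Put
$$I_r(y):=\int_A\frac{a\,b(x,y)}{\vartheta(x)\det\Gamma(x)}\ \phi_r\big(Du(x)+\pi(x,y)\big)\,d\m(x).$$
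By Lemma \ref{momentum}, $\int I_r\,d\m\leq a\,\m(A)$. By Fatou's lemma it is enough to prove
\be\label{count}\liminf_{r\to0}I_r(y)\geq1\quad\text{for a.e. }y\in B.\ee

Fix $y$ as in the hypothesis, such that (\ref{key}) holds for a.e.\ $x$. Let $x_0:=x_y$, and let $G$ be $u+c(\cdot,y)$ minus its minimum. Thus $G\geq0$, $G(x_0)=0$, and the argument of $\phi_r$ is $DG(x)$. By (\ref{key}) and the continuity of $H$, there is $\eta>0$ with
$$n(ab)^{1/n}\geq\Delta^aG+3\eta\quad\text{a.e. on }A\text{ near }x_0.$$
Choose $\kappa_0,p_0\in(0,1)$ such that $\kappa_0\tr\Gamma\leq\eta$ on $A$ and $p_0|\Delta\xi|\leq\eta$. At a.e.\ contact point of $G$ in $A$, with slope $|p|\leq p_0$ and opening $\kappa$, the polynomial $P$ of $G$ satisfies $DP(0)=DG=p$ and $D^2P\geq-\kappa I$. Near $x_0$, Theorem \ref{alex}-(iv) then gives $n(ab)^{1/n}\geq\tr(\Gamma D^2P)+2\eta$. Hence
\be\label{two}ab\geq\det\Gamma\,\det D^2P\ \ \text{ if }\kappa=0,\qquad ab\geq(\eta/n)^n\ \ \text{ if }\kappa\leq\kappa_0,\ee
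the first by the inequality of the arithmetic and geometric means.

We use Lemma \ref{contact} with $A$ in the role of $E$. Fix $T\geq1$ and a large $L$, and put $R:=Lr$. Since $x_0$ is a density point, $\m(\Ba_{2R}(x_0)\setminus A)=o(r^n)$. For each small $r$ one of the following cases occurs.

\medskip\noindent
{\it Case 1: for every $|q|\leq Tr$, all minimizers of $G-q\cdot\xi$ on $\overline{\Ba_R(x_0)}$ lie in $\Ba_{R/10}(x_0)$.}

Lemma \ref{contact} applies with $\kappa=0$, and $q(D)$ covers $\{|q|\leq Tr\}$ up to a set of measure $o(r^n)$. The supremum of the affine functions in (\ref{touch}), over $x\in D$, is a convex function which equals $G\circ\xi^{-1}$ on $\xi(D)$ and has $q(x)$ as a subgradient at $\xi(x)$. By Alexandrov's theorem, the differential of $q\circ\xi^{-1}$ is $D^2P$ a.e.\ on $\xi(D)$. By (\ref{two}) and the area formula,
\be\label{case1}I_r(y)\geq\int_D\phi_r(q(x))\det D^2P\ \frac{d\m}{\vartheta}\geq\int_{q(D)}\phi_r\geq\int_{|q|\leq T}\phi_1-o(1).\ee

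\medskip\noindent
{\it Case 2: some such minimizer $x_1$ lies outside $\Ba_{R/10}(x_0)$.}

Comparison with $x_0$ gives $G(x_1)\leq CTrR$. For small $r$ there is $e\in A$ with $d(e,x_1)\leq r$. We apply Lemma \ref{contact} on $\Ba_{R/40}(e)$, with
$${\cal Q}=\{|q|\leq r\},\qquad\kappa=\Lambda T/L=\Lambda Tr/R.$$
Here $\Lambda$ is a large constant depending only on the chart, and $L>40$ is so large that $\kappa\leq\kappa_0$. To check the hypothesis, compare a minimizer $x$ of (\ref{Fq}) with $x_1$ and use $G\geq0$. This gives $\kappa|\xi(x)-\xi(e)|^2\leq CTrR$, so $d(x,e)\leq CR/\sqrt\Lambda<R/400$. The slope of $x$ is at most $C\Lambda Tr$.

By (\ref{cover}) these contact points fill a subset of $A$ of measure at least $r^n/C$. They lie in the annulus
$$R/20\leq d(x,x_0)\leq2R.$$
By the second part of (\ref{two}), this annulus contributes to $I_r(y)$ at least some $\delta_0>0$. The number $\delta_0$ may depend on $y$ and $T$, but not on $L$ or $r$.

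\medskip
Now choose an integer $J\geq1/\delta_0$ and consider $L=100^iL_0$ for $i=1,\ldots,J$, with $L_0$ large. The corresponding annuli are disjoint. For small $r$, either Case 1 occurs for some $i$ and (\ref{case1}) holds, or Case 2 occurs for all $i$ and $I_r(y)\geq J\delta_0\geq1$. Letting $r\to0$ and then $T\to\infty$ proves (\ref{count}).
\end{proof}

\begin{cor}\label{density}
Let $u$ be admissible, and let $\mu=f\m$ and $\nu=g\m$ be probability measures. Let $S$ be a Borel map, injective on a set of full $\nu$-measure, with $S_\#\nu=\mu$. If $S(y)$ minimizes $u+c(\cdot,y)$ for $\nu$-a.e.\ $y$, then
$$H\Big(\frac{f(S(y))}{g(y)},\ d(S(y),y)\Big)\leq\Delta^au(S(y))\qquad\nu\text{-a.e.}$$
\end{cor}
\begin{proof}
Otherwise there are $a>0$, $\lambda\in\R$ and a compact subset $B$ of the injectivity set, with $\nu(B)>0$, on which
$$f\circ S>ag>0,\qquad\Delta^au(S(y))\leq\lambda<H(a,d(S(y),y)).$$
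We may assume that $S$ is continuous on $B$ and that $A:=S(B)$ lies in one chart. Since $\mu\ll\m$, $S(y)$ is a density point of $A$ for a.e.\ $y\in B$. Proposition \ref{abp} gives $\m(B)\leq a\,\m(A)$. But $\m(A)=\int_Bg/(f\circ S)\,d\m<\m(B)/a$, a contradiction.
\end{proof}

\begin{theorem}\label{main}
Let $K\in\R$ and $1<N<\infty$. If $(X,d,\m)$ satisfies Assumption \ref{ass} and $BM(K,N)$, then it is an $RCD(K,N)$ space.
\end{theorem}
\begin{proof}
Let $\mu_0,\mu_1\ll\m$ be compactly supported probability measures, $\Pi$ their optimal geodesic plan, and $\mu_t=\rho_t\m$ its marginals. Let $\varphi,\psi$ be continuous Kantorovich potentials on the two supports. Thus $\varphi(x)+\psi(y)\leq c(x,y)$, with equality at $(\gamma_0,\gamma_1)$ for $\Pi$-a.e.\ $\gamma$. Fix $t\in(0,1)$ and define the prices
$$u_0(z):=\min_{x\in{\rm supp}\,\mu_0}c^{(1)}(x,z)-\varphi(x),\qquad u_1(z):=\min_{y\in{\rm supp}\,\mu_1}c^{(2)}(z,y)-\psi(y).$$
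They are admissible by (F4), because a common upper bound for the Laplacian is preserved under finite minima and under locally equi-Lipschitz limits.

By (\ref{interpol}), $u_0+u_1\geq0$, with equality at $\gamma_t$ for $\Pi$-a.e.\ $\gamma$. By Corollary \ref{local},
\be\label{cancel}\Delta^au_0+\Delta^au_1=0\qquad\mu_t\text{-a.e.}\ee
Moreover $u_0+c^{(2)}(\cdot,\gamma_1)\geq\psi(\gamma_1)$, with equality at $\gamma_t$. So $\gamma_t$ minimizes $(1-t)u_0+c(\cdot,\gamma_1)$. In the same way it minimizes $tu_1+c(\cdot,\gamma_0)$. By (F1), the optimal plans between $\mu_t$ and $\mu_0,\mu_1$ are induced by maps in both directions. So Corollary \ref{density} applies on each side.

Let $\theta:=d(\gamma_0,\gamma_1)$ and $R_i:=(\rho_t(\gamma_t)/\rho_i(\gamma_i))^{1/N}$. We obtain, $\Pi$-a.e.,
$$\frac{N\theta\,\big(R_1-\s'((1-t)\theta)\big)}{\s((1-t)\theta)}\leq\Delta^au_0(\gamma_t),\qquad\frac{N\theta\,\big(R_0-\s'(t\theta)\big)}{\s(t\theta)}\leq\Delta^au_1(\gamma_t),$$
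with the limiting values if $\theta=0$. Add these inequalities, and use (\ref{cancel}) and the identity $\s(\theta)=\s(t\theta)\s'((1-t)\theta)+\s'(t\theta)\s((1-t)\theta)$. The result is
$$\rho_t(\gamma_t)^{-1/N}\geq\sigma_N^{(1-t)}(\theta)\,\rho_0(\gamma_0)^{-1/N}+\sigma_N^{(t)}(\theta)\,\rho_1(\gamma_1)^{-1/N}\qquad\Pi\text{-a.e.}$$
This is the pointwise form of the reduced condition $CD^*(K,N)$ of [\ref{BS}]. On essentially non-branching spaces $CD^*(K,N)$ is equivalent to $CD(K,N)$, by [\ref{CMi}] for finite measures and by [\ref{Li}] for locally finite ones. Finally, $W^{1,2}(X)$ is a Hilbert space by (F2).
\end{proof}

\section{Spaces with non-degenerate midpoints}\label{secnd}
\subsection{Necessity of the assumptions}
\begin{proposition}\label{nec}
Every $RCD(K,N)$ space, $1<N<\infty$, satisfies $BM(K,N)$ and Assumption \ref{ass}.
\end{proposition}
\begin{proof}
$BM(K,N)$ is proved in [\ref{St}], part (a) in [\ref{RS}], and part (b) in [\ref{MN}, \ref{KM}, \ref{BrS}]. By Corollary \ref{equiv} it remains to show that $\M$ is invertible a.e. Suppose that Theorem \ref{alex} holds for $c$ at $(x_0,y_0)$, with polynomial $P$, and that $\M=\M(x_0,y_0)$ is singular. Put
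$$u:=\Lambda\min\{d^2(\cdot,x_0),1\}-D_{\bar x}P(0,0)\cdot(\xi-\xi(x_0)).$$
This function is bounded, and $\Delta u\leq C_0$ on $X$. Fix $\Lambda$ large. Then for $y$ near $y_0$ all minimizers of $u+c(\cdot,y)$ lie in a small ball about $x_0$ in which, by Theorem \ref{alex}-(i),
\be\label{grow}u(x)+c(x,y)\geq P(0,\bar y)+|\bar x|^2+\bar x\cdot\M\bar y-o(|\bar y|^2).\ee

Fix $\eps\in(0,1)$. Let $B$ be the set of points $y$ near $y_0$, in the slice of Theorem \ref{alex}-(ii), with $|\bar y|\leq r$ and $|\M\bar y|\leq\eps r$. Since $\M$ is singular, $\m(B)\geq\eps^{n-1}r^n/C$ for small $r$. On $B$ we have $u(x_0)+c(x_0,y)=P(0,\bar y)+o(r^2)$. By (\ref{grow}) the minimizers then satisfy $|\bar x|\leq2\eps r$, so they lie in a set $A$ with $\m(A)\leq C\eps^nr^n$.

Let $\nu$ be the normalized restriction of $\m$ to $B$, let $\mu$ be its image under a Borel choice of minimizers, and let $\mu_s$ be the heat flow of $\mu$. The function $-u$ is a Kantorovich potential from $\mu$ to $\nu$. So
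$$\tfrac12W_2^2(\mu_s,\nu)-\tfrac12W_2^2(\mu,\nu)\geq-\int u\,d(\mu_s-\mu)\geq-C_0s.$$
On the other hand [\ref{AGMR}], the heat flow on an $RCD$ space satisfies, for a.e.\ $s$,
$$\frac d{ds}\,\tfrac12W_2^2(\mu_s,\nu)+\tfrac K2W_2^2(\mu_s,\nu)+{\rm Ent}(\mu_s)\leq{\rm Ent}(\nu),$$
where Ent is the entropy relative to $\m$. Average over $(0,s)$ and let $s\to0$. By lower semicontinuity and Jensen's inequality,
$$-\log\m(A)\leq{\rm Ent}(\mu)\leq{\rm Ent}(\nu)+C_1=-\log\m(B)+C_1,$$
with $C_1$ independent of $\eps$ and $r$. This is false for small $\eps$.
\end{proof}

\subsection{Dimensions one and two}
\begin{proposition}\label{surf}
If $n\leq2$, then $BM(K,N)$ and Assumption \ref{ass}-(a,b) imply Assumption \ref{ass}-(c).
\end{proposition}
\begin{proof}
We use the notation of section \ref{secmid}. Let $d_0:=d(x_0,\cdot)$, $d_1:=d(\cdot,y_0)$ and $\theta:=d(x_0,y_0)$. For a.e.\ pair, $d_0$ and $d_1$ are differentiable at $w_0$, with differentials $\ell$ and $-\ell$, where $\Gamma\ell\cdot\ell=1$. We have
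$$\frac{d_0^2}t+\frac{d_1^2}{1-t}-\theta^2=\big[(d_0+d_1)^2-\theta^2\big]+\frac{((1-t)d_0-td_1)^2}{t(1-t)}.$$
The bracket is non-negative, so $Q':=Q-\frac{\ell\otimes\ell}{t(1-t)}\geq0$ by Theorem \ref{alex}-(ii). If $n=1$ this gives $Q>0$, as required.

Let $n=2$. The bracket vanishes on the geodesic. So Theorem \ref{alex}-(i) gives $Q'v=0$ for a limit direction $v$ of the geodesic, and $\ell\cdot v\neq0$. If $Qv'=0$ with $v'\neq0$, then $\ell\cdot v'=0$ and $Q'v'=0$. Hence $Q'=0$ whenever $Q$ is singular.

Suppose that $\M$ is singular on a set of pairs of positive measure. By Lemma \ref{jac}, for each $t$ the matrix $Q$ is singular a.e.\ on this set. There $\tr(\Gamma Q)=1/t+1/(1-t)$. Let $h_0,h_1$ be the densities of (F4) along the geodesic, for the centers $x_0$ and $y_0$. By Theorem \ref{alex}-(iv) and (\ref{polar}),
$$(\log h_0)'(t\theta)+(\log h_1)'((1-t)\theta)=0.$$
By Fubini this holds for a.e.\ $t$, at a.e.\ pair of the set. So $h_0(t\theta)/h_1((1-t)\theta)$ is constant in $t$. For a.e.\ pair, $x_0$ is an interior point of its segment from $y_0$, and therefore $h_0(0+)>0$.

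This happens on a positive measure of segments issuing from some point $x_0$ of a chart. By Fatou's lemma $\liminf_{r\to0}\m(\Ba_r(x_0))/r>0$, which contradicts $\m(\Ba_r(x_0))\leq Cr^2$. So $\M$ is invertible a.e., and Corollary \ref{equiv} applies.
\end{proof}

Theorem \ref{main} and the last two propositions give the characterization.

\begin{theorem}\label{char}
Let $K\in\R$ and $1<N<\infty$. A metric measure space of full support, other than a point, is $RCD(K,N)$ if and only if it satisfies $BM(K,N)$ and Assumption \ref{ass}. If $n\leq2$ in part (b), then part (c) can be omitted.
\end{theorem}

\begin{cor}
For $1<N<\infty$, $BM(K,N)$ is equivalent to $RCD(K,N)$ in each of the following cases. No regularity is required of the density of $\m$.
\begin{description}
\item{i)} $X$ is a complete surface with a continuous Riemannian metric, $\m\ll{\cal H}^2$, and $X$ is essentially non-branching.
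\item{ii)} $X$ is a $CAT(0)$ space satisfying Assumption \ref{ass}-(a,b).
\item{iii)} $\m\ll\m_0$, where $(X,d,\m_0)$ is $RCD(K_0,N_0)$ for some $K_0$ and finite $N_0$.
\end{description}
\end{cor}
\begin{proof}
A continuous metric satisfies (b). In a $CAT(0)$ space the quotient in (c) is at least $2$. In the last case Assumption \ref{ass} passes from $\m_0$ to $\m$.
\end{proof}

\noindent{\bf Open problem:} Do $BM(K,N)$ and Assumption \ref{ass}-(a,b) imply (c) when $n\geq3$?

\section{Comparison with other approaches}\label{compare}
The closest earlier result is [\ref{MPR1}]. It treats smooth Riemannian manifolds with a $C^2$ weight, and builds the test sets from eigenvectors of the Riemann tensor. Its authors suggest that the strategy might be adapted to Finsler manifolds or to $RCD$ spaces, where a second order calculus is already available. Theorem \ref{main} starts without such a calculus. The condition $RCD$, for any constants at all, is part of its conclusion. Non-Riemannian Finsler spaces are excluded by Assumption \ref{ass}-(b).

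In [\ref{MPR2}] the condition $CD(K,N)$ is characterized, on all essentially non-branching spaces, by a stronger inequality in which $[A,B]_t$ is replaced by the support of the optimal interpolation. Han and Liu [\ref{HL}] characterize $RCD$ spaces by an entropy inequality at Wasserstein barycenters. Both inequalities refer to optimal transport, while (\ref{BM}) involves only volumes and geodesics.

Several of our tools have classical models. The Jacobians $\alpha_t,\beta_t$ and the left side of (\ref{finite}) correspond to the volume distortion coefficients and the Jacobian inequality of [\ref{CMS}]. Touching by paraboloids, and its use for proving twice differentiability almost everywhere, come from the theory of elliptic equations in non-divergence form [\ref{CC}, \ref{Tr}]. Here the paraboloids are taken in coordinates of bounded Laplacian, and Lemma \ref{contact} controls the set on which these coordinates degenerate. Proposition \ref{abp} is an estimate of Alexandrov--Bakelman--Pucci type. Such estimates are known as consequences of curvature bounds [\ref{Cab}, \ref{Gi}], and the heat flow argument in Proposition \ref{nec} is of that kind. In section \ref{secprice} the implication runs the other way.

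The semi-discrete cost (\ref{sd}), and the price which enters the two halves of the transport with opposite signs, are taken from [\ref{W}]. There the quadratic accuracy of $c^{Z_m}$ in the spacing of the centers gives an error estimate for a numerical method. In (\ref{upper}) the same accuracy gives an upper bound for $c$, to second order, on an entire product set.

\begin{center}{\bf References}\end{center}
\begin{enumerate}
\item\label{AGMR} Ambrosio, L., Gigli, N., Mondino, A. and Rajala, T.: {\it Riemannian Ricci curvature lower bounds in metric measure spaces with $\sigma$-finite measure}, Trans. Amer. Math. Soc. 367 (2015).
\item\label{BS} Bacher, K. and Sturm, K.-T.: {\it Localization and tensorization properties of the curvature-dimension condition for metric measure spaces}, J. Funct. Anal. 259 (2010).
\item\label{BB} Bj\"orn, A. and Bj\"orn, J.: {\it Nonlinear Potential Theory on Metric Spaces}, EMS (2011).
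\item\label{BrS} Bru\`e, E. and Semola, D.: {\it Constancy of the dimension for $RCD(K,N)$ spaces via regularity of Lagrangian flows}, Comm. Pure Appl. Math. 73 (2020).
\item\label{Cab} Cabr\'e, X.: {\it Nondivergent elliptic equations on manifolds with nonnegative curvature}, Comm. Pure Appl. Math. 50 (1997).
\item\label{CC} Caffarelli, L. and Cabr\'e, X.: {\it Fully Nonlinear Elliptic Equations}, AMS (1995).
\item\label{CMi} Cavalletti, F. and Milman, E.: {\it The globalization theorem for the curvature-dimension condition}, Invent. Math. 226 (2021).
\item\label{CM1} Cavalletti, F. and Mondino, A.: {\it Optimal maps in essentially non-branching spaces}, Commun. Contemp. Math. 19 (2017).
\item\label{CM2} Cavalletti, F. and Mondino, A.: {\it New formulas for the Laplacian of distance functions and applications}, Anal. PDE 13 (2020).
\item\label{Ch} Cheeger, J.: {\it Differentiability of Lipschitz functions on metric measure spaces}, Geom. Funct. Anal. 9 (1999).
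\item\label{CMS} Cordero-Erausquin, D., McCann, R. and Schmuckenschl\"ager, M.: {\it A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb}, Invent. Math. 146 (2001).
\item\label{Fed} Federer, H.: {\it Geometric Measure Theory}, Springer (1969).
\item\label{Gi} Gigli, N.: {\it On the regularity of harmonic maps from $RCD(K,N)$ to $CAT(0)$ spaces and related results}, Ars Inven. Anal. (2023).
\item\label{HL} Han, B.-X. and Liu, D.-Y.: {\it On the geometry of Wasserstein barycenter II: Riemannian rigidity, essential non-branching, and Finsler models}, arXiv:2609.19564.
\item\label{KM} Kell, M. and Mondino, A.: {\it On the volume measure of non-smooth spaces with Ricci curvature bounded below}, Ann. Sc. Norm. Super. Pisa 18 (2018).
\item\label{Ki} Kirchheim, B.: {\it Rectifiable metric spaces: local structure and regularity of the Hausdorff measure}, Proc. Amer. Math. Soc. 121 (1994).
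\item\label{Li} Li, Z.: {\it The globalization theorem for $CD(K,N)$ on locally finite spaces}, Ann. Mat. Pura Appl. 203 (2024).
\item\label{LV} Lott, J. and Villani, C.: {\it Ricci curvature for metric-measure spaces via optimal transport}, Ann. of Math. 169 (2009).
\item\label{MPR1} Magnabosco, M., Portinale, L. and Rossi, T.: {\it The Brunn--Minkowski inequality implies the CD condition in weighted Riemannian manifolds}, arXiv:2209.13424.
\item\label{MPR2} Magnabosco, M., Portinale, L. and Rossi, T.: {\it The strong Brunn--Minkowski inequality and its equivalence with the CD condition}, arXiv:2210.01494. See Lemma 3.5, Corollary 3.6 and Proposition 5.3 for (F1).
\item\label{Mc} McCann, R.: {\it A convexity principle for interacting gases}, Adv. Math. 128 (1997).
\item\label{MN} Mondino, A. and Naber, A.: {\it Structure theory of metric measure spaces with lower Ricci curvature bounds}, J. Eur. Math. Soc. 21 (2019).
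\item\label{RS} Rajala, T. and Sturm, K.-T.: {\it Non-branching geodesics and optimal maps in strong $CD(K,\infty)$-spaces}, Calc. Var. 50 (2014).
\item\label{vR} von Renesse, M.-K.: {\it On local Poincar\'e via transportation}, Math. Z. 259 (2008).
\item\label{StD} Sturm, K.-T.: {\it Analysis on local Dirichlet spaces II}, Osaka J. Math. 32 (1995); {\it III}, J. Math. Pures Appl. 75 (1996).
\item\label{St} Sturm, K.-T.: {\it On the geometry of metric measure spaces I, II}, Acta Math. 196 (2006).
\item\label{Tr} Trudinger, N.: {\it On the twice differentiability of viscosity solutions of nonlinear elliptic equations}, Bull. Austral. Math. Soc. 39 (1989).
\item\label{W} Wolansky, G.: {\it Semi-discrete approximation of optimal mass transport}, arXiv:1502.04309.
\end{enumerate}
\end{document}
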